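# Utility Design Beyond Potential Games: The Exact Price of Stability of Local Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a multiagent system is controlled through its agents' utilities, a linear program gives the guarantee offered by the worst equilibrium (price of anarchy). We determine the guarantee offered by the best one (price of stability), without assuming a potential. The setting is welfare-maximizing resource allocation with arbitrary action sets. Each resource offers $k$ roles, any agent may hold any role, and welfare and utilities are functions of the set of active roles. We require only that a used resource has positive welfare and a sole user has positive utility.

For every number $n\ge k$ of agents we prove a dichotomy. If the utility mechanism has no exact potential, the price of stability of mixed and of correlated equilibria *equals the price of anarchy*. If it has one, the price of stability is given by an explicit linear program. For coarse correlated equilibria and an unrestricted number of agents, the price of stability of every mechanism is given by a semidefinite program and is continuous in the mechanism. Finally, when welfare is anonymous, these guarantees cannot be improved by making utilities depend on roles.

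## I. Introduction

Teams of vehicles, sensors and processors must often share out a set of tasks with no central authority. In *game design*, the operator gives each agent a local utility function and lets a learning rule bring the team to an equilibrium. Paccagnan, Chandan and Marden [1] made this approach quantitative for resource allocation. For utilities that depend on the number of users of each resource, they compute and optimize the price of anarchy by linear programming.

The operator has a second tool, which is the choice of equilibrium. It can pick the initial condition, tune the learning rule, or send correlated recommendations. The price of stability [4] measures the most that such methods can guarantee. It is harder to compute than the price of anarchy. One bad equilibrium is certified by a few linear inequalities, whereas a bad *best* equilibrium requires excluding every other one. Moreover, the standard way to find a good equilibrium is to maximize a potential. Natural rules such as equal sharing among unequal agents, or priority rules, have none.

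This paper computes the value of equilibrium selection for local mechanisms with or without a potential.

**Related Works.** Exact prices of anarchy are known for general classes of congestion games, and they extend to coarse correlated equilibria [1]–[3]. Exact prices of stability are known for particular potential games, including fair cost sharing [4], polynomial congestion games [5], and covering games in which each agent picks one resource [6]. The tension between the two metrics is studied in [6], [7]. Bilò [8] points out that the primal-dual method has no guarantee of tightness for the price of stability, since it replaces the best equilibrium by a potential optimizer.

The closest result without a potential is that of Christodoulou, Gairing, Giannakopoulos and Spirakis [9]. For weighted congestion games of degree $d$, they use iterated dominance to prove a lower bound of $((1/2-o(1))\Phi_d)^{d+1}$, against a price of anarchy of $\Phi_d^{d+1}$. Their agents keep one weight on all resources, so that class lies outside our model. Gopalakrishnan, Marden and Wierman [10] show that a generalized potential structure is needed to guarantee that pure equilibria exist. Our Theorem 1 is a counterpart for efficiency.

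Several ideas below are borrowed.

- The unravelling in Theorem 1 is that of the traveler's dilemma [12]. It is cheap because the triangular sign matrix has a logarithmic factorization norm [13].
- The program in Theorem 2 has the form used by Ferguson et al. [11] for strong equilibria. Its tightness proof uses noisy thresholds, as in global games [14], [15].
- The ordered constraints in Theorem 3 resemble the sequential obedience conditions developed for supermodular games [16].
- Building a stationary distribution from dual multipliers comes from existence proofs for correlated equilibria [17].

**Contributions.** Within the model of Section II we prove the following.

1. Without a potential, selecting among Nash or correlated equilibria gives no worst-case improvement, for any $n\ge k$ (Theorem 1).
2. With a potential, a linear program gives the price of stability of pure, mixed and correlated equilibria, for any $n\ge k$ (Theorem 2).
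3. For every mechanism, the price of stability of coarse correlated equilibria over all $n$ is given by a semidefinite program in $k+1$ unknowns (Theorems 3 and 4).
4. For anonymous welfare, averaging a mechanism over roles worsens neither the price of anarchy nor these prices of stability (Theorem 5).

**Organization.** Section II sets up the model. Section III treats Nash and correlated equilibria without a potential. Section IV covers the remaining characterizations, and Section V turns to design.

**Notation.** We write $[p]=\{1,\dots,p\}$. For allocations $a,b$ and a set $B$ of agents, $(b_B,a_{-B})$ follows $b$ on $B$ and $a$ elsewhere. A *$p$-random* subset contains each element independently with probability $p$. Proofs are in the Appendix.

## II. Model and performance metrics

### A. Problem formulation

Fix $k\ge2$ *roles* and a finite set of resource *types*. Type $\tau$ has a welfare basis $w_\tau:2^{[k]}\to\mathbb R$, with $w_\tau(\emptyset)=0$ and $w_\tau(S)>0$ for $S\ne\emptyset$.

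An instance has agents $N=[n]$, $n\ge k$, and finitely many resources. Resource $r$ has a type $\tau_r$, a value $v_r\ge0$, and an arbitrary injective map $\iota_r:[k]\to N$ that assigns its roles to agents. The action set $\mathcal A_i$ is any nonempty family of sets of resources at which agent $i$ holds a role. In an allocation $a\in\prod_i\mathcal A_i$, the active roles at $r$ are $S_r(a)=\{j:r\in a_{\iota_r(j)}\}$. The objective is to maximize
$$W(a)=\sum_r v_r\,w_{\tau_r}(S_r(a)).$$

**Example 1 (Anonymous welfare).** A basis is *anonymous* if it depends only on $|S|$. One anonymous type with $k=n$ gives the problems of [1].

**Example 2 (Heterogeneous vehicle-target assignment).** A vehicle in role $j$ at a target of type $\tau$ succeeds with probability $p_{\tau,j}>0$, so that $w_\tau(S)=1-\prod_{j\in S}(1-p_{\tau,j})$.

### B. Local utility design and the price of stability

In the spirit of [18], a *mechanism* $f$ specifies a real number $f_\tau(j,S)$ for each $j\in S\subseteq[k]$. We set $f_\tau(j,S)=0$ for $j\notin S$. **Throughout, we assume $f_\tau(j,\{j\})>0$**, which corresponds to the condition $f(1)>0$ of [1]. The utilities are
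$$U_i(a)=\sum_r\ \sum_{j:\,\iota_r(j)=i}v_r\,f_{\tau_r}(j,S_r(a)).$$
Let $\mathcal G^n$ be the class of all such games with $n$ agents and $\max W>0$.

**Definition 1 (Potential).** The mechanism *has a potential* if there are functions $\varphi_\tau$ with $\varphi_\tau(\emptyset)=0$ and $f_\tau(j,S)=\varphi_\tau(S)-\varphi_\tau(S\setminus\{j\})$ for all $j\in S$.

In that case $\Phi(a)=\sum_rv_r\varphi_{\tau_r}(S_r(a))$ is an exact potential [19], and its maximizers are pure Nash equilibria.

**Example 2 revisited.** The marginal contribution mechanism has the potential $\varphi_\tau=w_\tau$. Equal sharing, $f_\tau(j,S)=w_\tau(S)/|S|$, has none if two roles of one type have different success probabilities.

**Definition 2 (Equilibria).** A random allocation $s$ is a *correlated equilibrium* (ce) if $\mathbb E\,U_i(s)\ge\mathbb E\,U_i(g(s_i),s_{-i})$ for every $i$ and every map $g:\mathcal A_i\to\mathcal A_i$. It is a *coarse correlated equilibrium* (cce) if this holds for all constant maps. A correlated equilibrium is a *Nash equilibrium* (ne) if its coordinates are independent, and is *pure* if it is deterministic.

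For an equilibrium notion $e$, define
$$\mathrm{PoS}^e(f,n)=\inf_{G\in\mathcal G^n}\frac{\max_{s\in e(G)}\mathbb E\,W(s)}{\max_aW(a)},\qquad \mathrm{PoS}^e(f,\infty)=\inf_{n\ge k}\mathrm{PoS}^e(f,n).$$
We use $e=\mathrm{pure}$ only when $f$ has a potential. The price of anarchy $\mathrm{PoA}(f,n)$ is defined in the same way with the worst coarse correlated equilibrium. Hence
$$\mathrm{PoA}\le\mathrm{PoS}^{\rm pure}\le\mathrm{PoS}^{\rm ne}\le\mathrm{PoS}^{\rm ce}\le\mathrm{PoS}^{\rm cce}.\tag{1}$$

We adapt the parametrization of [1]. A *label* is a triple $\ell=(\tau,S,T)$ with $S\cup T\neq\emptyset$. It records the active roles of a resource at an equilibrium and at an optimum. If the roles in $R$ switch to their optimal behavior, the active set becomes
$$S^R=(S\setminus R)\cup(T\cap R).$$
Each primal program in this paper is obtained by choosing a family $\mathcal C$ of vectors in
$$\begin{aligned}\max_{\theta\ge0}\quad&\sum_\ell\theta_\ell\,w_\tau(T)\\ \text{s.t.}\quad&\sum_\ell\theta_\ell\,c_\ell\ge0\quad\forall c\in\mathcal C,\qquad \sum_\ell\theta_\ell\,w_\tau(S)=1.\end{aligned}\tag{2}$$
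Let $W^\star_{\rm A}$ be the value of (2) for the single vector
$$d_\ell=\sum_{j\in[k]}\big[f_\tau(j,S)-f_\tau(j,S^{\{j\}})\big].$$
The next statement is a direct adaptation of [1, Theorem 2].

**Proposition 1.** *For every $n\ge k$, $\mathrm{PoA}(f,n)=1/W^\star_{\rm A}$. This value is attained by a pure Nash equilibrium.*

We therefore write $\mathrm{PoA}(f)$. Two tasks remain: i) computing the prices of stability, and ii) using them to choose $f$.

## III. Equilibrium selection and its limitations

One might expect a mechanism that nearly has a potential to have an equilibrium nearly as good as the potential maximizer. This is false.

**Theorem 1 (Limitations of equilibrium selection).** *Suppose $f$ has no potential. Then, for every $n\ge k$,*
$$\mathrm{PoS}^{\rm ne}(f,n)=\mathrm{PoS}^{\rm ce}(f,n)=\mathrm{PoA}(f).$$
*Moreover, for every $\varepsilon>0$ there is a game in $\mathcal G^n$ in which iterated elimination of strictly dominated actions leaves one allocation, whose welfare is at most $(\mathrm{PoA}(f)+\varepsilon)\max W$.*

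Thus no refinement of Nash equilibrium improves on the price of anarchy for such a mechanism. Neither does any learning rule that eventually abandons iteratively dominated actions. For example, the Shapley value is the only budget-balanced mechanism with a potential [20], so Theorem 1 applies to every other budget-balanced mechanism.

In the proof, the same agents play about $M$ copies of a worst-case game. Any failure of Definition 1 can be turned into a zero-sum contest that rewards leaving the optimum in one more copy than the others do. The contest needs resources of total value only $O(\log M)$, yet it unravels all the copies.

**Example 3 (Perturbed marginal contribution).** Take $k=2$ and one covering type, with $w(S)=1$ for $S\ne\emptyset$. A sole user receives $1$. When both roles are active, role 1 receives $0$ and role 2 receives $t\in[0,1]$. The price of anarchy is $1/2$ for every $t$, as we check in Section IV-D. At $t=0$ the welfare is a potential, so the price of stability is $1$. For every $t>0$, Theorem 1 gives $\mathrm{PoS}^{\rm ne}=\mathrm{PoS}^{\rm ce}=1/2$, already with two agents.

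## IV. Characterizing the price of stability

### A. The linear program for mechanisms with a potential

For $m\in[n]$, let $R$ be a uniformly random $m$-element subset of $[n]$, and put
$$D^m_\ell=\varphi_\tau(S)-\mathbb E\,\varphi_\tau(S^{R\cap[k]}).$$

**Theorem 2 (PoS as a linear program).** *Suppose $f$ has a potential, and let $n\ge k$. Let $W_n^\star$ be the value of (2) with $\mathcal C=\{D^1,\dots,D^n\}$. Then*
$$\mathrm{PoS}^{\rm pure}(f,n)=\mathrm{PoS}^{\rm ne}(f,n)=\mathrm{PoS}^{\rm ce}(f,n)=1/W_n^\star.$$

Since $D^1=d/n$, this adds $n-1$ constraints to the price of anarchy program. In the setting of [1], a label matters only through $(|S\setminus T|,|S\cap T|,|T\setminus S|)$, so $O(n^3)$ variables suffice. Theorems 1 and 2 together determine $\mathrm{PoS}^{\rm ne}$ and $\mathrm{PoS}^{\rm ce}$ for every mechanism and every $n\ge k$.

### B. Coarse correlated equilibria of arbitrary mechanisms

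In a coarse correlated equilibrium, agents decide whether to follow a coordinator before seeing its recommendation [21]. This can avoid the collapse in Theorem 1.

Without a potential, the total utility lost by agents who switch one after another depends on their order. An *ordered label* $\ell=(\tau,S,T,\pi)$ therefore also contains an ordering $\pi$ of the roles. For $p\in[0,1]$, let $R_j$ be a $p$-random subset of the roles that precede $j$ in $\pi$, and put
$$q_\ell(p)=\sum_{j\in[k]}\mathbb E\big[f_\tau(j,S^{R_j})-f_\tau(j,S^{R_j\cup\{j\}})\big].\tag{3}$$
This is a polynomial of degree at most $k-1$, and $q_\ell(0)=d_\ell$.

**Theorem 3 (Coarse correlated PoS).** *Let $f$ be any mechanism. Let $W^\star_\infty$ be the value of (2) over ordered labels, with $\mathcal C=\{q(p):p\in[0,1]\}$. Then*
$$\mathrm{PoS}^{\rm cce}(f,\infty)=1/W^\star_\infty.$$
*The value is approached by games with two actions per agent and a unique coarse correlated equilibrium, which is pure.*

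**Corollary 1.**

*i) If $f$ has a potential, then $\mathrm{PoS}^e(f,\infty)=1/W^\star_\infty$ for all four equilibrium notions.*

*ii) The map $f\mapsto\mathrm{PoS}^{\rm cce}(f,\infty)$ is continuous.*

Claim i) is an analogue, for the best equilibrium, of the intrinsic robustness of the price of anarchy [2]. Claim ii) shows that the coarse correlated guarantee survives small errors in the mechanism. By Example 3, the Nash and correlated guarantees need not.

### C. Outline of proof

The proof of Theorem 3 has four steps.

***Step 1:*** We place many agents on a line and attach a solution $\theta$ of (2) to $k$-tuples of them, following the order in each label.

***Step 2:*** The minimax theorem and Ramsey's theorem give weights on the tuples for which a negligible subsidy makes the game dominance solvable. This proves the upper bound.

***Step 3:*** In an arbitrary game, we dualize both (2) and the problem of finding the best coarse correlated equilibrium.

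***Step 4:*** From the two sets of multipliers we construct a random allocation and a random order of the agents. Under them the two dual inequalities have the same expected utility terms, which proves the lower bound.

### D. The dual reformulation

**Theorem 4 (Dual reformulation).** *For every mechanism, $W^\star_\infty$ is the minimum of $\mu$ over real numbers $\mu$ and finite nonnegative measures $\nu$ on $[0,1]$ satisfying*
$$w_\tau(T)-\mu\,w_\tau(S)+\int q_\ell\,d\nu\le0\qquad\text{for all ordered labels }\ell.\tag{4}$$

The measure enters (4) only through its moments of orders $0,\dots,k-1$. Such moment vectors are characterized by two Hankel matrices being positive semidefinite [22]. Hence (4) is a semidefinite program in $k+1$ unknowns. Restricting $\nu$ to an atom at $0$ gives the dual of the price of anarchy program.

**Example 3 revisited.** Evaluating (3) gives three cases.

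- If $S=\emptyset$, then $q_\ell\le-1$.
- If $T=\emptyset$, then $q_\ell(0)\le1$ and $q_\ell(1)\le1+t$.
- Otherwise, $q_\ell(0)\le1$ and $q_\ell(1)\le t$.

A unit atom at $0$ therefore certifies $W^\star_{\rm A}\le2$. Unit weights on $(S,T)=(\{2\},\{1\})$ and $(\emptyset,\{1\})$ show equality.

A unit atom at $1$ certifies $W^\star_\infty\le1+t$. Conversely, the pair $(\emptyset,\{1\})$ forces $\nu$ to have mass at least one, and then $(\{1,2\},\{1\})$ forces $\mu\ge1+t$. So $\mathrm{PoS}^{\rm cce}(f,\infty)=1/(1+t)$, which tends to one as $t\to0$.

## V. Optimizing the price of stability

Marginal contribution has price of stability one. The design problem of interest is therefore to maximize the price of stability subject to a required price of anarchy [6], [7]. A footnote in [1] remarks that agent-dependent utilities do not improve equilibrium efficiency when welfare is anonymous. For utilities that depend on roles, we prove this for the whole trade-off.

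For a mechanism $f$ and $j\in S$, let $\bar f_\tau(j,S)$ be the average of $f_\tau(j',S')$ over all pairs $j'\in S'$ with $|S'|=|S|$. It depends only on $\tau$ and $|S|$, so $\bar f$ has a potential.

**Theorem 5 (Anonymous mechanisms suffice).** *Suppose every welfare basis is anonymous. For every mechanism $f$ and every $n\ge k$,*
$$\mathrm{PoA}(\bar f)\ge\mathrm{PoA}(f),\qquad \mathrm{PoS}^{\rm pure}(\bar f,n)\ge\mathrm{PoS}^{\rm ce}(f,n),$$
$$\mathrm{PoS}^{\rm pure}(\bar f,\infty)\ge\mathrm{PoS}^{\rm cce}(f,\infty).$$

For these guarantees, the designer may thus search over $k$ numbers per type and select a maximizer of the resulting potential.

## VI. Conclusions

We determined the worst-case value of equilibrium selection for local mechanisms in which any agent may hold any role. Selecting among Nash or correlated equilibria can help only if the mechanism has an exact potential. Coarse correlation can help without one, and its guarantee over all population sizes is given by a semidefinite program.

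Our worst-case games need large action sets (Theorems 1 and 2) or very many agents (Theorem 3). We have not determined $\mathrm{PoS}^{\rm cce}(f,n)$ for fixed $n$. Nor do we treat classes in which an agent keeps the same role at every resource.

## Appendix

Actions with different names can always be made distinct sets by adding resources of value zero. We use two operations on games.

A *copy* of a game has fresh resources and the same agents, with all values multiplied by a weight (one unless stated). If each action prescribes what to play in each of several copies, then utilities and welfare add over the copies.

A *bonus* $h\ge0$ on an action of agent $i$ is a new resource that belongs to that action only. It has a fixed type $\tau$ and value $h/f_\tau(1,\{1\})$, and $i$ holds role 1. When the action is played, the bonus adds $h$ to $U_i$ and $\kappa h$ to $W$, where $\kappa=w_\tau(\{1\})/f_\tau(1,\{1\})$.

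### Proof of Proposition 1

Let $b$ be optimal in a game of $\mathcal G^n$. For an allocation $s$, let $\theta_\ell(s)$ be the total value of the resources with $(\tau_r,S_r(s),S_r(b))=\ell$. Then
$$W(s)=\sum_\ell\theta_\ell(s)w_\tau(S),\qquad W(b)=\sum_\ell\theta_\ell(s)w_\tau(T),$$
$$\sum_i\big[U_i(s)-U_i(b_i,s_{-i})\big]=\sum_\ell\theta_\ell(s)d_\ell.$$
At a coarse correlated equilibrium the last expression has nonnegative mean. Lemma 1, applied to $\mathbb E\,\theta(s)$, gives $W(b)\le W^\star_{\rm A}\,\mathbb E\,W(s)$.

Conversely, given $\theta$, define a game $G_\theta$ with actions $a_i,b_i$. For each label $\ell$ and each injection $\iota:[k]\to N$, create a resource of type $\tau$ with role map $\iota$. Its value is $\theta_\ell$ divided by the number of injections. It belongs to $a_i$ if $i\in\iota(S)$, and to $b_i$ if $i\in\iota(T)$. Then $W(a)=\sum\theta_\ell w_\tau(S)$, $W(b)=\sum\theta_\ell w_\tau(T)$, and
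$$U_i(a)-U_i(b_i,a_{-i})=\frac1n\sum_\ell\theta_\ell d_\ell.$$
For optimal $\theta$, the allocation $a$ is a pure equilibrium, with $W(a)=1$ and $W(b)=W^\star_{\rm A}$. ∎

**Lemma 1.** *There is a constant $C$, locally bounded in $f$, such that $\theta\ge0$ and $\sum\theta_\ell d_\ell\ge0$ imply $\sum\theta_\ell\le C\sum\theta_\ell w_\tau(S)$. Consequently, each of the three programs (2) attains a finite value $W^\star\ge1$, and every $\theta\ge0$ satisfying its inequality constraints obeys*
$$\sum\theta_\ell w_\tau(T)\le W^\star\sum\theta_\ell w_\tau(S).$$

*Proof.* The total weight of the labels with $S\ne\emptyset$ is at most $\sum\theta_\ell w_\tau(S)$ divided by the least positive value of the bases. Labels with $S=\emptyset$ have $d_\ell\le-\min_{\tau,j}f_\tau(j,\{j\})<0$. The constraint therefore bounds their weight by a constant times the former weight.

All three programs contain this constraint, so their feasible sets are compact. A label with $S=T$ gives a feasible point of value one. The last claim follows by scaling, since $\sum\theta_\ell w_\tau(S)=0$ forces $\theta=0$. ∎

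### Proof of Theorem 1

**Step 1.** Take $G_\theta$ with $\theta$ optimal for $W^\star_{\rm A}$, and add a bonus $\delta>0$ to every $a_i$. In the resulting game $G$, the allocation $a$ is a strict equilibrium, $W(a)=1+n\kappa\delta$, and $W(b)=W^\star_{\rm A}$. Choose $\Lambda$ larger than every $|U_i(b_i,s_{-i})-U_i(a_i,s_{-i})|$ in $G$.

**Step 2.** Let $M=2^H$, and take copies $c=1,\dots,M-1$ of $G$. Agent $i$ has actions $z_i\in\{0,\dots,M-1\}$. It plays $b_i$ in the copies $c\le z_i$ and $a_i$ in the others.

Applying Lemma 2 to each pair of agents, add to the utility of agent $i$ the term
$$\Lambda\sum_{i'\ne i}\operatorname{sgn}(z_{i'}-z_i),\tag{5}$$
up to terms independent of $z_i$. This raises the welfare of each allocation by an amount between $0$ and $C'H$, where $C'$ does not depend on $H$.

**Step 3.** Suppose all actions above $z\ge1$ have been eliminated for all agents. Let agent $i$ move from $z$ to $z-1$. Among the copies, only copy $z$ is affected. No summand of (5) decreases.

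- If no other agent plays $z$, then all other agents play $a$ in copy $z$. Agent $i$ gains strictly in that copy.
- If some other agent plays $z$, then (5) increases by at least $\Lambda$. This exceeds any loss in copy $z$.

So $z$ is strictly dominated. By induction only $(0,\dots,0)$ survives, and it is the unique correlated equilibrium.

**Step 4.** The optimal welfare is at least $(M-1)W^\star_{\rm A}$. The efficiency of the surviving allocation is therefore at most
$$\frac{(M-1)(1+n\kappa\delta)+C'H}{(M-1)W^\star_{\rm A}}.$$
Let $H\to\infty$ and then $\delta\to0$. Proposition 1 and (1) complete the proof. ∎

**Lemma 2.** *Suppose $f$ has no potential and $n\ge k$. Let agents $i\ne i'$ have actions $z,z'\in\{0,\dots,2^H-1\}$. There are resources of total value $O(H)$ that give $i$ the utility $\operatorname{sgn}(z'-z)$ and $i'$ the utility $\operatorname{sgn}(z-z')$, up to additive constants. The utility they give any other agent is independent of that agent's action.*

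*Proof.* For a type $\tau$, roles $j\ne j'$ and $J\subseteq[k]\setminus\{j,j'\}$, put
$$\alpha=f_\tau(j,J\cup\{j\}),\qquad \beta=f_\tau(j,J\cup\{j,j'\})-\alpha.$$
Define $\alpha',\beta'$ by exchanging $j$ and $j'$.

Suppose $\beta=\beta'$ always held. Add the elements of a set one at a time and sum the utilities of the entering roles. Swapping two consecutive elements would not change this sum, so it would define a potential. We may therefore fix a choice with $\beta>\beta'$.

Let $\xi(z)$ and $\eta(z')$ be functions with values $\pm1$. Create four resources of type $\tau$ and value one. At each, the roles in $J$ go to other agents, who select it in all their actions. The roles outside $J\cup\{j,j'\}$ go to agents who never select it.

- At the first two resources, $i$ has role $j$ and $i'$ has role $j'$. Agent $i$ selects the first if $\xi=1$ and the second otherwise. Agent $i'$ does the same according to $\eta$.
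- At the other two, the roles of $i$ and $i'$ are exchanged, and $\xi$ is replaced by $-\xi$.

Agent $i$ receives
$$\alpha+\beta\frac{1+\xi\eta}2+\alpha'+\beta'\frac{1-\xi\eta}2=\text{const}+\frac{\beta-\beta'}2\,\xi\eta.$$
Likewise, agent $i'$ receives $\text{const}-\frac{\beta-\beta'}2\xi\eta$.

It remains to write $\operatorname{sgn}(z'-z)$ as a nonnegative combination of such products $\xi\eta$ with total weight $H$. Let $e_h(z)=\pm1$ according as the $h$-th most significant bit of $z$ is $1$ or $0$. Let $\chi_h$ be a uniformly random $\pm1$-valued function of the first $h-1$ bits. Then $\mathbb E[\chi_h(z)\chi_h(z')]$ is one if these bits agree and zero otherwise. Hence
$$\operatorname{sgn}(z'-z)=\sum_{h=1}^H\mathbb E\Big[\chi_h(z)\chi_h(z')\,\frac{e_h(z')-e_h(z)}2\Big].$$
Each summand is an average of finitely many products of the required form. ∎

### Proof of Theorem 2

**Step 1.** In any game of $\mathcal G^n$, let $a$ maximize $\Phi$ and let $b$ maximize $W$. Average the inequality $\Phi(a)\ge\Phi(b_B,a_{-B})$ over the sets $B$ of size $m$. This gives $\sum\theta_\ell(a)D^m_\ell\ge0$. By Lemma 1, $\mathrm{PoS}^{\rm pure}(f,n)\ge1/W_n^\star$.

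**Step 2.** Let $\theta$ be optimal for $W_n^\star$. In $G_\theta$,
$$\Phi(a)-\Phi(b_B,a_{-B})=\sum_\ell\theta_\ell D_\ell^{|B|}\ge0\qquad(B\ne\emptyset).$$
Add a bonus $\delta>0$ to every $a_i$, and call the result $G$. In $G$, the function $\psi(B)=\Phi(a)-\Phi(b_B,a_{-B})$ satisfies $\psi(\emptyset)=0$. For some $\Lambda$, it also satisfies $\delta\le\psi(B)\le\Lambda$ whenever $B\ne\emptyset$.

Fix an integer $L\ge2n^2(\delta+n\Lambda)/\delta$. For every $c\in[M+L]$ and $y\in\{0,\dots,L-1\}^n$, take a copy of $G$ with weight $L^{-n}$. Agent $i$ has actions $z_i\in\{0,\dots,M\}$. It plays $b_i$ in copy $(c,y)$ exactly when $c\le z_i+y_i$.

**Step 3.** Fix $z$, and write $|z|=\max_iz_i$. Let $y$ be uniform, put $t=z+y$, and define
$$g_i(t)=\psi(\{i':t_{i'}\ge t_i\})-\psi(\{i'\ne i:t_{i'}\ge t_i\}).$$
Then $|g_i|\le\Lambda$. If $z_i\ge1$, agent $i$ gains $\mathbb E_y\,g_i(t)$ by lowering $z_i$ by one.

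When the coordinates of $t$ are distinct, telescoping gives
$$\sum_it_ig_i(t)=\sum_{c\ge1}\ \sum_{i:\,t_i\ge c}g_i(t)=\sum_{c\ge1}\psi(\{i:t_i\ge c\})\ge\delta|z|.$$
In that case $\sum_iz_ig_i(t)\ge\delta|z|-nL\Lambda$.

A tie has probability at most $n^2/L$, and always $\sum_iz_ig_i(t)\ge-n\Lambda|z|$. By the choice of $L$,
$$\sum_iz_i\,\mathbb E_y\,g_i(z+y)\ge\frac\delta2|z|-nL\Lambda.\tag{6}$$

**Step 4.** In a correlated equilibrium, no agent gains by lowering its action, conditionally on any recommendation $z_i\ge1$. So the left side of (6) has nonpositive mean. Therefore $\mathbb E|z|\le2nL\Lambda/\delta$, independently of $M$.

All copies with $c\ge|z|+L$ play $a$. As $M\to\infty$, every correlated equilibrium thus has expected welfare at most $M(1+n\kappa\delta)+O(1)$. The allocation $(M,\dots,M)$ has welfare at least $MW^\star_n$. Letting $M\to\infty$ and then $\delta\to0$ gives $\mathrm{PoS}^{\rm ce}(f,n)\le1/W_n^\star$. Now use (1). ∎

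### Proof of Theorem 3

**Step 1.** Let $\theta$ be optimal for $W^\star_\infty$. Let $\omega$ be a probability distribution on the sets $X=\{x_1<\dots<x_k\}\subseteq[n]$. Both $n$ and $\omega$ are chosen in Step 2.

For every $X$ and ordered label $\ell$, create a resource of type $\tau$ and value $\omega(X)\theta_\ell$. Agent $x_m$ holds the $m$-th role in the order $\pi$, denoted $\pi(m)$. The resource belongs to $a_{x_m}$ if $\pi(m)\in S$, and to $b_{x_m}$ if $\pi(m)\in T$. Then $W(a)=1$ and $W(b)=W^\star_\infty$.

For $m\in[k]$, Möbius inversion gives coefficients $c_{m,J}$, $J\subseteq[m-1]$, such that
$$\sum_\ell\theta_\ell\big[f_\tau(\pi(m),S^{\pi(R)})-f_\tau(\pi(m),S^{\pi(R\cup\{m\})})\big]=\sum_{J\subseteq R}c_{m,J}$$
for all $R\subseteq[m-1]$. Average over a $p$-random $R$ and sum over $m$. This gives
$$Q(p):=\sum_{m,J}c_{m,J}\,p^{|J|}=\sum_\ell\theta_\ell q_\ell(p)\ge0\qquad(0\le p\le1).\tag{7}$$

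Write $x_J=\{x_m:m\in J\}$. Suppose the agents other than $i$ who play $b$ form a set $B\subseteq[i-1]$. The advantage of $a_i$ over $b_i$ is then
$$A_i(B)=\sum_X\omega(X)\sum_{m:\,x_m=i}\ \sum_{J\subseteq[m-1]}c_{m,J}\,\mathbf 1[x_J\subseteq B].\tag{8}$$

**Step 2.** Put $h_i=\max\{0,\,-\min_{B\subseteq[i-1]}A_i(B)\}$. By Lemma 3, we can choose $n$ and $\omega$ so that $\sum_ih_i\le\varepsilon$. Add the bonus $h_i+\varepsilon/n$ to $a_i$.

Now $a_i$ is strictly better than $b_i$ whenever all agents above $i$ play $a$. In a coarse correlated equilibrium, consider the deviation to $a_i$ for $i=n,n-1,\dots,1$ in turn. It shows that $b_i$ has probability zero. Hence $a$ is the unique coarse correlated equilibrium. Its welfare is at most $1+2\kappa\varepsilon$, so $\mathrm{PoS}^{\rm cce}(f,\infty)\le1/W^\star_\infty$.

**Step 3.** Take any game, with any number $n\ge k$ of agents. Let $b$ be optimal, and let $V$ be the largest expected welfare of a coarse correlated equilibrium.

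By Theorem 4, whose proof does not use the present theorem, (4) holds with $\mu=W^\star_\infty$ and some $\nu$. A label with $S=\emptyset$ shows that $\nu\ne0$.

The number $V$ is the value of a feasible, bounded linear program. Multiply its optimal dual variables by $\mu$ and group them by agent. We obtain numbers $\lambda_i\ge0$ and distributions $\sigma_i$ on $\mathcal A_i$ such that, for every allocation $s$,
$$\mu W(s)+\sum_i\lambda_i\big[U_i(s)-U_i(\sigma_i,s_{-i})\big]\le\mu V.\tag{9}$$

For nonempty $R\subseteq N$, define
$$\rho(R)=\int p^{|R|-1}(1-p)^{n-|R|}\,d\nu(p),$$
with $0^0=1$. For $i\in R$, the integrand is the probability that a $p$-random subset of $N\setminus\{i\}$ equals $R\setminus\{i\}$.

Let $\prec$ be any linear order of the agents, and write $R_{\prec i}=\{i'\in R:i'\prec i\}$. Apply (4) to each resource $r$, with sets $S_r(s),S_r(b)$ and the order induced by $\prec$. Multiply by $v_r$ and sum. For every $s$ and $\prec$, this gives
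$$W(b)\le\mu W(s)+\sum_i\sum_{R\ni i}\rho(R)\Big[U_i\big(s^{R_{\prec i}\cup\{i\}}\big)-U_i\big(s^{R_{\prec i}}\big)\Big],\tag{10}$$
where $s^C=(b_C,s_{-C})$.

**Step 4.** Draw $(B,\prec)$ as in Lemma 4. Independently, draw $a$ from $\prod_i\sigma_i$, and put $s=a^B$. For $C\subseteq N\setminus\{i\}$, let
$$F_i(C)=\mathbb E_a\big[U_i(a^{C\cup\{i\}})-U_i(a^C)\big].$$
The action $a_i$ is independent of $(B,a_{-i})$. So the term of agent $i$ in (9) has mean
$$\lambda_i\,\mathbb E\big[\mathbf 1[i\in B]\,F_i(B\setminus\{i\})\big].$$
The term of agent $i$ in (10) vanishes when $i\in B$. Its mean is
$$\sum_{R\ni i}\rho(R)\,\mathbb E\big[\mathbf 1[i\notin B]\,F_i(B\cup R_{\prec i})\big].$$
By Lemma 4 these two means are equal. Taking expectations in (9) and (10) gives $W(b)\le\mu V$, as required. ∎

**Lemma 3.** *If (7) holds, then for every $\varepsilon>0$ there are $n\ge k$ and $\omega$ such that $\sum_ih_i\le\varepsilon$.*

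*Proof.* We have
$$-\sum_ih_i=\min\sum_ie_iA_i(B_i),$$
where the minimum is over all $e_i\in\{0,1\}$ and $B_i\subseteq[i-1]$. The expression being minimized is linear in $\omega$. By the minimax theorem, it suffices to find $n$ such that every random family $(e_i,B_i)_{i\in[n]}$ admits a single set $X$ whose expected contribution is at least $-\varepsilon$.

Fix such a random family. For a nonempty set $Y$ with largest element $y$, let
$$\gamma(Y)=\Pr\big[e_y=1,\ Y\setminus\{y\}\subseteq B_y\big].$$
By (8), we need a set $X$ with
$$\sum_{m,J}c_{m,J}\,\gamma(x_J\cup\{x_m\})\ge-\varepsilon.\tag{11}$$

Fix an integer $K\ge k$, and color each nonempty $Y$ of size at most $k$ by $\lfloor K\gamma(Y)\rfloor$. Apply the finite Ramsey theorem [23] once for each size. For $n$ large enough, depending only on $k$ and $K$, there is a set $Z$ of $K+1$ agents in which any two subsets of the same size, at most $k$, have the same color.

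Let $y=\max Z$ and $P=|B_y\cap Z|/K$. For $0\le j<k$, average $\gamma(Y\cup\{y\})$ over the $j$-element subsets $Y$ of $Z\setminus\{y\}$. Sampling these $j$ elements with replacement instead changes the probability by at most $k^2/K$, and gives $\mathbb E[e_yP^j]$. Therefore every $(j+1)$-element set $Y'\subseteq Z$ satisfies
$$\big|\gamma(Y')-\mathbb E[e_yP^j]\big|\le\frac{k^2+1}K.$$
For any $k$-element set $X\subseteq Z$, the left side of (11) is thus at least
$$\mathbb E[e_yQ(P)]-\frac{k^2+1}K\sum_{m,J}|c_{m,J}|.$$
The first term is nonnegative by (7). A sufficiently large $K$, independent of the random family, gives (11). ∎

**Lemma 4.** *Let $\lambda_i\ge0$ and $\rho(R)\ge0$, with $\sum_{R\ni i}\rho(R)>0$ for every $i$. There is a random pair $(B,\prec)$, consisting of a subset and a linear order of $N$, such that for every $i$ and every function $F$ on subsets of $N\setminus\{i\}$,*
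$$\lambda_i\,\mathbb E\big[\mathbf 1[i\in B]F(B\setminus\{i\})\big]=\sum_{R\ni i}\rho(R)\,\mathbb E\big[\mathbf 1[i\notin B]F(B\cup R_{\prec i})\big].\tag{12}$$

The hypothesis holds in Step 4 because $\sum_{R\ni i}\rho(R)=\nu([0,1])>0$.

*Proof.* Consider an alphabet with one letter for each agent and one for each nonempty set of agents. The letters $i$ and $\{i\}$ are different. Draw an infinite word of independent letters, with probabilities $\lambda_i/\Gamma$ and $\rho(R)/\Gamma$, where $\Gamma$ is the normalizing constant.

A letter *mentions* $i$ if it is $i$ or a set containing $i$. Almost surely every agent is mentioned. Let $B$ consist of the agents whose first mention is a set letter. Put $i'\prec i$ if $i'$ is first mentioned later than $i$, breaking ties by index.

Fix $i$, and let $u$ range over the finite words that do not mention $i$. Then $i\in B$ exactly when the word has the form $uRv$ with $R\ni i$. Likewise, $i\notin B$ exactly when it has the form $u\,i\,v$. In both cases the tail $v$ is an independent word with the original law.

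Expand both sides of (12) over $u$ and $R\ni i$. On each side, the pair $(u,R)$ has coefficient $\Pr(u)\lambda_i\rho(R)/\Gamma$. It remains to check that
$$B(uRv)\setminus\{i\}=B(u\,i\,v)\cup R_{\prec i},$$
where $\prec$ is the order defined by $u\,i\,v$.

Neither side contains $i$, so let $i'\ne i$.

- If $u$ mentions $i'$, then $i'\not\prec i$. It belongs to either side exactly when its first mention in $u$ is a set letter.
- If $u$ does not mention $i'$, then $i'\prec i$. It belongs to either side exactly when $i'\in R$ or its first mention in $v$ is a set letter. ∎

### Proof of Theorem 4

Multiplying (4) by a feasible $\theta_\ell$ and summing gives $W^\star_\infty\le\mu$.

For the converse, let $\Theta=\{\theta\ge0:\sum\theta_\ell w_\tau(S)=1\}$. The remaining constraint says that $\sum\theta_\ell q_\ell$ lies in the cone of polynomials of degree at most $k-1$ that are nonnegative on $[0,1]$. The dual cone consists of the integrals against finite nonnegative measures [22].

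A label with $S=\{1\}$ and $T=\emptyset$ has $q_\ell\equiv f_\tau(1,\{1\})>0$, so Slater's condition holds. The primal value is finite by Lemma 1. Lagrangian duality therefore gives a measure $\nu$ with
$$W^\star_\infty=\sup_{\theta\in\Theta}\sum_\ell\theta_\ell\Big(w_\tau(T)+\int q_\ell\,d\nu\Big).$$
If $S=\emptyset$, then $\theta_\ell$ can be increased freely within $\Theta$, so its coefficient is nonpositive. If $S\ne\emptyset$, placing all the weight on $\ell$ bounds its coefficient by $W^\star_\infty w_\tau(S)$. These are the constraints (4) with $\mu=W^\star_\infty$. ∎

### Proof of Corollary 1

**Claim i).** Let $R$ be a $p$-random subset of $[k]$. Then $p\,q_\ell(p)$ is the expected total loss of the roles in $R$ when they switch in the order $\pi$. With a potential these losses telescope:
$$p\,q_\ell(p)=\varphi_\tau(S)-\mathbb E\,\varphi_\tau(S^R).$$
Let $a$ maximize $\Phi$ and let $b$ maximize $W$. Attach arbitrary orders to the labels of $\theta(a)$. Averaging $\Phi(a)\ge\Phi(b_B,a_{-B})$ over a $p$-random $B$ gives $\sum\theta_\ell(a)q_\ell(p)\ge0$ for $p>0$. The case $p=0$ follows by continuity.

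Lemma 1 yields $\mathrm{PoS}^{\rm pure}(f,\infty)\ge1/W^\star_\infty$. Theorem 3 and (1) give the claim.

**Claim ii).** Let $f'$ differ from $f$ by at most $\eta$ in every entry. Each $q_\ell(p)$ then changes by at most $2k\eta$. By Lemma 1, an optimal $\theta$ for $f$ violates the inequalities for $f'$ by $O(\eta)$, uniformly in $p$.

Adding weight $O(\eta)$ to a label with $S=\{1\}$ and $T=\emptyset$ repairs them. After normalizing, we get $W^\star_\infty(f')\ge W^\star_\infty(f)/(1+O(\eta))$. The constants are locally uniform, so the same bound holds with $f$ and $f'$ exchanged. ∎

### Proof of Theorem 5

For a permutation $g$ of the roles, put $f^g_\tau(j,S)=f_\tau(g(j),g(S))$. Then $\bar f$ is the average of the mechanisms $f^g$.

The coefficients $d_\ell$ and $q_\ell(p)$ are linear in the mechanism. So is $D^m_\ell$, among mechanisms with a potential. In each case, the coefficient of $\ell$ under $f^g$ equals that of the permuted label $g\ell$ under $f$.

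Take $\theta$ feasible for $\bar f$, and average it over all permutations of the roles. The result is feasible for $f$. It has the same objective value because the bases are anonymous. Therefore
$$W^\star_{\rm A}(\bar f)\le W^\star_{\rm A}(f),\qquad W^\star_\infty(\bar f)\le W^\star_\infty(f).$$
If $f$ has a potential, then also $W^\star_n(\bar f)\le W^\star_n(f)$.

The first claim follows from Proposition 1. The third follows from Theorem 3 and Corollary 1. If $f$ has a potential, the second follows from Theorem 2. Otherwise Theorem 1 gives
$$\mathrm{PoS}^{\rm ce}(f,n)=\mathrm{PoA}(f)\le\mathrm{PoA}(\bar f)\le\mathrm{PoS}^{\rm pure}(\bar f,n).\qquad∎$$
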